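# Hierarchical Barrier Certificates for a Class of Underactuated Systems: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadrotors and similar underactuated systems must reorient before they can exert a desired force, which complicates proofs of their safety. De Sa and Ames recently constructed a closed-form control barrier function for a class of such systems. They assume a compact set of safe configurations, a compatible shape map defined at the commanded forces, quadratic bounds on the shape error, and explicit conditions on the gains and the barrier rate. In this work, we give a short, self-contained proof of their theorem, with the same controller, certificate, and constants. The proof combines two dissipation inequalities that interact through a single squared norm. We also obtain their existence theorem for shape maps, under its original hypotheses, directly from the implicit function theorem.

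## I. Introduction

An underactuated vehicle cannot accelerate in every direction at will. A quadrotor, for example, has to tilt before it can brake, and it keeps moving while it tilts. A safety guarantee for such a vehicle must account for this lag, and must do so on a curved configuration space.

*Control barrier functions (CBFs)* express safety as a pointwise differential inequality [2]. A common way to build one is *hierarchical*: a barrier for a simple model is penalized by a certificate that the true system tracks this model [3], [4], [5]. These general results take the tracking certificate as given. For quadrotors with angular velocity inputs, explicit certificates appear in [6].

De Sa and Ames [1] construct the certificate for a class of geometric mechanical systems, by abstracting the quadrotor architecture of [7]. Their main result, [1, Thm. 2], gives explicit gains for which the resulting function is a CBF. Its proof, the only one known to us, passes through four lemmas, an auxiliary barrier function, and seven $2\times2$ matrices. It also imports a derivative formula from [9] and leaves a compactness argument to the reader.

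We shorten this route by removing the velocity errors before the layers are joined. Let $p$ be the gradient of the shape error. We show that the upper layer misses its barrier inequality by at most a multiple of $\|p\|^2$, and that the lower layer meets its decay inequality with a multiple of $\|p\|^2$ to spare. The theorem then follows by subtraction.

This paper makes three contributions:

1. We prove [1, Thm. 2] under its original assumptions (Setting 1 and the conditions of Theorem 2). The proof needs no auxiliary barrier function or coupling matrix, and it includes the derivative formula and the compactness argument.
2. We prove the existence theorem for shape maps, [1, Thm. 1], under its original rank and surjectivity assumptions, without constructing a manifold or a bundle.
3. We show that, in the same setting, a backstepping shape controller removes the limit that the PD layer places on the barrier rate. The gain condition for the upper layer remains.

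The architecture, the certificate, and the estimate of the force projection error come from [1]. The PD controller, its Lyapunov function, and the derivative of that function are due to Bullo and Murray [8], [9]. We claim no novelty for obtaining this derivative from the compatibility condition. Completing a square against the robustness margin is standard [4], as is matching dissipation terms in a cascade [10]. What we add is the shorter argument assembled from these ideas.

Section II collects definitions. Section III treats shape maps. Section IV, which uses only the definition of a shape map from Section III, proves the main theorem. Section V concludes.

## II. Preliminaries

### A. Differential Geometry

All manifolds and maps are smooth. We use the Riemannian metric to identify vectors with covectors, and we measure bilinear maps in the operator norm. The Levi-Civita connection is $\nabla$, and $D_t$ is the covariant derivative along a curve. The Hessian $\operatorname{Hess}f(v,w)=\langle\nabla_v\operatorname{grad}f,w\rangle$ is symmetric. On a Riemannian product, $\nabla$ acts factor by factor. For a Lie group $G$, we write $e$ for the identity, $L_g$ for left translation, and $\mathfrak g^*=T_e^*G$.

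### B. Trivial Simple Mechanical Control Systems

**Definition 1** ([1]). A *trivial simple mechanical control system (SMCS)* $\Sigma$ consists of:

1. A Riemannian manifold $S$ (the *shape space*), a Lie group $G$ with a left-invariant metric, and a potential $V_G\in C^\infty(G)$.
2. Subspaces $\mathcal F^G_{(s,g)}\subseteq T_g^*G$ of constant dimension, smooth in $(s,g)$, with $d(L_g)_e^*\mathcal F^G_{(s,g)}=\mathfrak a_s:=\mathcal F^G_{(s,e)}$.

Its equations of motion are

$$D_t\dot s=F^S,\qquad D_t\dot g=-\operatorname{grad}V_G+F^G, \tag{1}$$

where $F^S\in T_s^*S$ is arbitrary and $F^G\in\mathcal F^G_{(s,g)}$.

States are written $(v_s,v_g)\in TS\times TG$, and $\mathcal P=\mathcal P_{(s,g)}$ denotes orthogonal projection onto $\mathcal F^G_{(s,g)}$. For the quadrotor, $S=SO(3)$, $G=\mathbb R^3$, and $\mathfrak a_s$ is the thrust axis.

### C. Error Functions & Transport Maps

**Definition 2** ([8], [9]). A *configuration error function* is a symmetric function $\psi:S\times S\to\mathbb R_{\ge0}$ that vanishes exactly on the diagonal and is proper in each argument, and whose Hessian $\operatorname{Hess}_1\psi$ in the first argument is positive definite on the diagonal.

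A *transport map* is a smooth family of linear maps $\mathcal T_{(s,r)}:T_rS\to T_sS$ with $\mathcal T_{(r,r)}=\mathrm{id}$. It is *compatible* with $\psi$ if $d_2\psi=-\mathcal T^*d_1\psi$.

We write $p\in T_sS$ for the gradient of $\psi(\cdot,r)$ at $s$, and $\nabla\mathcal T(v,z)=\nabla_v(\mathcal T_{(\cdot,r)}z)$ for $v\in T_sS$ and $z\in T_rS$.

### D. Control Barrier Functions

**Definition 3** ([1], [12]). A smooth function $h$ on an open set of states is a *CBF* for $\Sigma$ if, for some extended class $\mathcal K_\infty$ function $\hat\alpha$, every state with $h\ge0$ admits an input for which $\dot h>-\hat\alpha(h)$.

It therefore suffices to exhibit one controller with $\dot h+\alpha h>0$ on $\{h\ge0\}$, for a constant $\alpha>0$.

## III. Architectures & Actuation Geometry

The layered architecture needs a rule that selects a shape from which a desired force can be applied.

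**Definition 4** ([1]). Let $U$ be an open set of nonzero covectors on $G$, invariant under positive scaling and left translation. A *local shape map* is a map $\mathcal S:U\to S$, invariant under both operations, with $F_g\in\mathcal F^G_{(\mathcal S(F_g),g)}$ for all $F_g\in U$. It is *global* if $U$ contains every nonzero covector.

Let $\mathbb S$ be the unit sphere of $\mathfrak g^*$ and let $m=\dim\mathfrak a_s^\perp$. The rank condition of [1] reads as follows.

> $(\ast)$ Whenever $f_0\in\mathfrak a_{s_0}\cap\mathbb S$, there are smooth $\mathfrak g^*$-valued maps $\theta_1,\dots,\theta_m$, spanning $\mathfrak a_s^\perp$ for $s$ near $s_0$, such that $s\mapsto(\langle\theta_i(s),f_0\rangle)_{i=1}^m$ has surjective differential at $s_0$.

**Theorem 1** ([1, Thm. 1]). *Let $\Sigma$ be a trivial SMCS that satisfies $(\ast)$, and suppose each $f\in\mathbb S$ lies in some $\mathfrak a_s$. Then every nonzero covector lies in the domain of a local shape map. If some smooth $\mathfrak s:\mathbb S\to S$ satisfies $f\in\mathfrak a_{\mathfrak s(f)}$ for all $f$, then a global shape map exists.*

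*Proof.* The map $\nu(F_g)=d(L_g)_e^*F_g/\|F_g\|\in\mathbb S$ is smooth and invariant under positive scaling and left translation. Moreover, $F_g\in\mathcal F^G_{(s,g)}$ if and only if $\nu(F_g)\in\mathfrak a_s$. Hence any smooth $\mathfrak s$ on an open set $\mathfrak U\subseteq\mathbb S$ with $f\in\mathfrak a_{\mathfrak s(f)}$ gives a local shape map $\mathfrak s\circ\nu$ on $\nu^{-1}(\mathfrak U)$. This proves the global claim.

For the local claim, let $f_0=\nu(F_g)$ and choose $s_0$ with $f_0\in\mathfrak a_{s_0}$. Near $(s_0,f_0)$, the condition $f\in\mathfrak a_s$ is the system $\langle\theta_i(s),f\rangle=0$, $1\le i\le m$. By $(\ast)$, its derivative in $s$ is surjective at $(s_0,f_0)$. The implicit function theorem gives a smooth solution $s=\mathfrak s(f)$ near $f_0$. ∎

In [1], the two hypotheses on $\mathbb S$ are phrased as surjectivity of the projection $\{(s,f):f\in\mathfrak a_s\cap\mathbb S\}\to\mathbb S$ and as the existence of a global section of it.

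## IV. Hierarchical CBF Synthesis

We now turn to the main theorem. The following setting gathers the assumptions of [1, Setting 1, Lem. 3, Def. 9].

**Setting 1.** Let $\Sigma$ be a trivial SMCS. Let $h_0\in C^\infty(G)$ have zero as a regular value, and let $\mathcal C_0=\{h_0\ge0\}$ be compact. We take $\mathcal C_0$ nonempty, as there is otherwise nothing to prove, so that $\bar h=\max h_0>0$. Assume the following, with all constants positive.

1. $\psi$ is a configuration error function on $S$ with a compatible transport map $\mathcal T$. Further, $b_1\|p\|^2\le\psi$ everywhere, and $\psi\le b_2\|p\|^2$ wherever $\psi\le L$.
2. $\mathcal S:U\to S$ is a local shape map, $CL<1$, and for $F_g\in U$ with $\psi(s,\mathcal S(F_g))\le L$,
$$\|F_g-\mathcal PF_g\|\le\sqrt{C\psi(s,\mathcal S(F_g))}\;\|F_g\|.$$
3. $\kappa$ is a vector field on $G$ with $dh_0(\kappa)>-\alpha h_0+\delta\|\operatorname{grad}h_0\|^2$ on $\mathcal C_0$.
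4. Define the velocity error and the virtual force by
$$u=v_g-\kappa_g,\qquad\tilde F=\nabla_{v_g}\kappa+\operatorname{grad}V_G-\tilde k_du.$$
The set $N=\{v_g:h_0\ge\frac{\sigma_0}{2}\|u\|^2\}$ has an open neighborhood $O$ with $\tilde F(O)\subseteq U$.

The set $N$ is closed and has bounded velocities over $\mathcal C_0$, so it is compact. Fix $B\ge\sup_N\|\nabla_{v_g}\kappa+\operatorname{grad}V_G\|$, and put $\mu=\tilde k_d(1-\sqrt{CL})>0$.

### A. Layered Architecture

On $TS\times O$, the upper layer applies $F^G=\mathcal P\tilde F$ and requests the shape $r=\mathcal S(\tilde F)$. From here on, $\psi$, $p$, and $\mathcal T$ are evaluated at $(s,r)$. The second equation of (1) now involves only $(s,v_g)$, so the time derivative $\dot r$ is a smooth function of $(s,v_g)$. Consequently, $D_t(\mathcal T\dot r)$ is a smooth function of the state that does not depend on $F^S$.

The lower layer is the geometric PD controller of [8], with gain $k_d>0$:

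$$F^S=D_t(\mathcal T\dot r)-p-k_dw,\qquad w=v_s-\mathcal T\dot r. \tag{2}$$

Expanding $D_t(\mathcal T\dot r)$ by the chain rule gives the two feedforward terms written in [1]. Substituting both inputs into (1), we obtain

$$D_tu=-\tilde k_du-(\tilde F-\mathcal P\tilde F),\qquad D_tw=-p-k_dw. \tag{3}$$

The candidate barrier is $h=\tilde h-\lambda W_\epsilon$, where

$$\tilde h=h_0-\tfrac\sigma2\|u\|^2,\qquad W_\epsilon=\psi+\tfrac12\|w\|^2+\epsilon\langle p,w\rangle. \tag{4}$$

### B. Certifying the Hierarchical Controller

We begin with the upper layer. Its estimate holds for every choice of $F^S$.

**Lemma 1.** *Consider Setting 1 with $F^G=\mathcal P\tilde F$. Let $\sigma>0$ satisfy $\mu\ge\alpha+\frac1{2\delta\sigma}$, and put $\gamma=\sigma B^2Cb_2/\mu$. Wherever $v_g\in N$ and $\psi\le L$,*

$$\dot{\tilde h}+\alpha\tilde h>-\tfrac\gamma2\|p\|^2. \tag{5}$$

*Proof.* Since $v_g=\kappa_g+u$, item 3 gives

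$$\dot h_0+\alpha h_0>\delta\|\operatorname{grad}h_0\|^2+\langle\operatorname{grad}h_0,u\rangle\ge-\tfrac1{4\delta}\|u\|^2.$$

Items 1 and 2, with $\|\tilde F\|\le B+\tilde k_d\|u\|$, give $\|\tilde F-\mathcal P\tilde F\|\le B\sqrt{Cb_2}\,\|p\|+\tilde k_d\sqrt{CL}\,\|u\|$. Thus, by (3),

$$-\langle u,D_tu\rangle\ge\mu\|u\|^2-B\sqrt{Cb_2}\,\|p\|\|u\|\ge\tfrac\mu2\|u\|^2-\tfrac{\gamma}{2\sigma}\|p\|^2.$$

Adding $\sigma$ times this bound to the first yields

$$\dot{\tilde h}+\alpha\tilde h>\tfrac\sigma2\big(\mu-\alpha-\tfrac1{2\delta\sigma}\big)\|u\|^2-\tfrac\gamma2\|p\|^2\ge-\tfrac\gamma2\|p\|^2.\qquad∎$$

For the lower layer, we read compatibility as a conservation law on $S\times S$.

**Lemma 2.** *Let $\mathcal T$ be compatible with $\psi$. Along any curve $(s(t),r(t))$, with $w=\dot s-\mathcal T\dot r$,*

$$\dot\psi=\langle p,w\rangle,\qquad\langle D_tp,w\rangle=\operatorname{Hess}_1\psi(w,w)-\langle p,\nabla\mathcal T(w,\dot r)\rangle.$$

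*Proof.* Fix a time and extend $\dot r$ to a vector field $Y$ on $S$. Compatibility says that the vector field $Z=(\mathcal TY,Y)$ on $S\times S$ satisfies $d\psi(Z)\equiv0$. The velocity of the curve at the fixed time is $Z+\bar w$, where $\bar w=(w,0)$. This gives the first identity.

Differentiating $d\psi(Z)\equiv0$ along $\bar w$ gives $\operatorname{Hess}\psi(Z,\bar w)=-\langle p,\nabla\mathcal T(w,\dot r)\rangle$. Since $\langle D_tp,w\rangle=\operatorname{Hess}\psi(Z+\bar w,\bar w)$, the second identity follows. ∎

Next, we fix the region on which the constants of the theorem are measured. Choose $\epsilon_0\in(0,\sqrt{2b_1})$, put $c_0=1-\epsilon_0/\sqrt{2b_1}$, and choose $\lambda_0\ge\bar h/(Lc_0)$. Define

$$\mathcal D=\{(s,v_g)\in S\times O:\;h_0-\tfrac{\sigma_0}2\|u\|^2\ge\lambda_0c_0\psi\}.$$

On $\mathcal D$ we have $v_g\in N$ and $\psi\le\bar h/(\lambda_0c_0)\le L$. The next lemma serves only to show that the constants are finite.

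**Lemma 3.** *In Setting 1, there are $M_1,M_2,M_3\ge0$ with $\|\operatorname{Hess}_1\psi\|\le M_1$, $\|\nabla\mathcal T\|\le M_2$, and $\|\dot r\|\le M_3$ on $\mathcal D$.*

*Proof.* The three norms are continuous on $S\times O$ and $N$ is compact, so it suffices to confine $s$ to a compact set. Symmetry of $\psi$ gives $b_1\|d_2\psi\|^2\le\psi$. Hence, for every $s$, the function $\sqrt{1+\psi(s,\cdot)}$ is Lipschitz with constant $\ell=1/(2\sqrt{b_1})$.

Cover the compact set $r(N)$ by finitely many unit balls with centers $r_j$. At each point of $\mathcal D$, some $j$ satisfies $\sqrt{1+\psi(s,r_j)}\le\sqrt{1+L}+\ell$. By properness, each of these finitely many conditions confines $s$ to a compact set. ∎

We can now state and prove the main result.

**Theorem 2** ([1, Thm. 2]). *Consider Setting 1 with $F^G=\mathcal P\tilde F$ and the controller (2). Take $\epsilon_0,\lambda_0$ as above and any $M_i$ as in Lemma 3, and put $\beta=k_d+M_2M_3$. Suppose*

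$$\mu>\frac1{2\delta\sigma_0},\qquad0<\epsilon<\min\Big\{\epsilon_0,\frac{2k_d}{2M_1+\beta^2}\Big\},$$

$$\sigma\ge\sigma_0,\qquad\lambda\ge\max\Big\{\lambda_0,\frac{\sigma B^2Cb_2}{\epsilon\mu}\Big\}.$$

*Then there are $C_G,C_S>0$ such that, for all $x,y\in\mathbb R$,*

$$\delta x^2-xy+\tfrac{\sigma\mu}2y^2\ge C_Gy^2, \tag{6}$$

$$\tfrac\epsilon2x^2-\epsilon\beta xy+(k_d-\epsilon M_1)y^2\ge C_S\big(b_2x^2+\epsilon xy+\tfrac12y^2\big). \tag{7}$$

*For any such pair, if $\alpha\le\min\{2C_G/\sigma,\,C_S\}$, then every state with $h\ge0$ satisfies $g\in\mathcal C_0$ and, in closed loop, $\dot h>-\alpha h$. In particular, $h$ is a CBF for $\Sigma$ on $TS\times O$.*

*Proof.* The bounds on $\mu$ and $\epsilon$ make the discriminants of the left sides of (6) and (7) negative. Both forms are therefore positive definite, and all small enough $C_G,C_S>0$ will do.

Fix a state with $h\ge0$. Completing the square, and using $\epsilon^2/(2b_1)\le\epsilon_0/\sqrt{2b_1}$, we have

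$$W_\epsilon=\psi-\tfrac{\epsilon^2}2\|p\|^2+\tfrac12\|w+\epsilon p\|^2\ge\big(1-\tfrac{\epsilon^2}{2b_1}\big)\psi\ge c_0\psi.$$

Thus $(s,v_g)\in\mathcal D$, and in particular $g\in\mathcal C_0$. Taking $(x,y)=(\frac1{2\delta},1)$ in (6) and using $C_G\ge\sigma\alpha/2$ gives $\mu\ge\alpha+\frac1{2\delta\sigma}$, so (5) holds.

Now let $x=\|p\|$ and $y=\|w\|$. By Lemma 2 and (3),

$$\begin{aligned}
\dot W_\epsilon&=\langle p,w\rangle-\langle w+\epsilon p,\;p+k_dw\rangle+\epsilon\langle D_tp,w\rangle\\
&\le-\epsilon x^2+\epsilon\beta xy-(k_d-\epsilon M_1)y^2\\
&\le-\tfrac\epsilon2x^2-\alpha W_\epsilon.
\end{aligned} \tag{8}$$

The last step uses (7), $C_S\ge\alpha$, and $0\le W_\epsilon\le b_2x^2+\epsilon xy+\frac12y^2$. Combining (5) and (8),

$$\dot h+\alpha h=(\dot{\tilde h}+\alpha\tilde h)-\lambda(\dot W_\epsilon+\alpha W_\epsilon)>\tfrac12(\lambda\epsilon-\gamma)\|p\|^2\ge0.\qquad∎$$

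**Remark 1.** Theorem 2 is the statement of [1] with no loss in any constant. Our $u$ and $w$ are the errors $\dot{\tilde e}$ and $\dot e$ of [1]. Inequalities (6) and (7) are its two semidefinite conditions, whose matrices $\hat\Lambda_G$ and $\hat\Lambda_S$ represent the left sides. In [1], the $M_i$ are bounds on

$$\mathcal C^0=\{h_0-\tfrac{\sigma_0}2\|u\|^2\ge\lambda_0c_0(\psi+\tfrac12\|w\|^2)\}.$$

Since $v_s$ can be chosen to make $w=0$, the image of $\mathcal C^0$ under $(v_s,v_g)\mapsto(s,v_g)$ is exactly $\mathcal D$. The three bounded quantities depend only on $(s,v_g)$, so the admissible $M_i$ are the same.

Setting $y=0$ in (7) shows that the PD layer forces $\alpha<\sqrt{2b_1}/(2b_2)$, whatever the gain $k_d$. Because Lemma 1 does not involve $F^S$, we can remove this limit by changing the lower layer alone. We use backstepping, as in [6], [11], [12].

**Corollary 1.** *Consider Setting 1 with $F^G=\mathcal P\tilde F$, $\sigma\ge\sigma_0$, and $\mu\ge\alpha+\frac1{2\delta\sigma}$. Choose $c\ge2\alpha b_2$ and $\lambda\ge\max\{\bar h/L,\gamma/c\}$, with $\gamma$ as in Lemma 1, and put $\xi=w+cp$. Replace (2) by*

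$$F^S=D_t(\mathcal T\dot r-cp)-p-\tfrac\alpha2\xi.$$

*Then $h'=\tilde h-\lambda(\psi+\frac12\|\xi\|^2)$ satisfies $\dot h'>-\alpha h'$ in closed loop wherever $h'\ge0$, and is a CBF for $\Sigma$ on $TS\times O$.*

*Proof.* If $h'\ge0$, then $v_g\in N$ and $\psi\le\bar h/\lambda\le L$, so (5) holds. Let $W'=\psi+\frac12\|\xi\|^2$. From $\dot\psi=\langle p,\xi-cp\rangle$ and $D_t\xi=-p-\frac\alpha2\xi$, we get

$$\dot W'+\alpha W'=\alpha\psi-c\|p\|^2\le-\tfrac c2\|p\|^2.$$

Therefore $\dot h'+\alpha h'>\frac12(\lambda c-\gamma)\|p\|^2\ge0$. ∎

## V. Conclusion

We gave a short proof of the hierarchical CBF theorem of de Sa and Ames, under its original assumptions and with its original constants. Each layer contributes one inequality, and the two meet only in the term $\|p\|^2$. The same separation allows the PD layer to be replaced without revisiting the upper layer. As in [1], the virtual force is assumed to lie in the domain of the shape map. Deciding when this holds, and treating systems whose metric couples $S$ and $G$, are left to future work.
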